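\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mb{x}}
\newcommand{\bu}{\mb{u}}
\newcommand{\bv}{\mb{v}}
\newcommand{\bw}{\mb{w}}
\newcommand{\by}{\mb{y}}
\newcommand{\bc}{\mb{c}}
\newcommand{\bq}{\mb{q}}
\newcommand{\br}{\mb{r}}
\newcommand{\bs}{\mb{s}}
\newcommand{\bD}{\mb{D}}
\newcommand{\bF}{\mb{F}}
\newcommand{\bH}{\mb{H}}
\newcommand{\bI}{\mb{I}}
\newcommand{\bK}{\mb{K}}
\newcommand{\bS}{\mb{S}}
\newcommand{\bW}{\mb{W}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\htheta}{\hat{\bm{\theta}}}
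\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\tnu}{\tilde{\bm{\nu}}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bbeta}{\bm{\eta}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\gn}[1]{\|#1\|_{\bGamma^{-1}}^2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\textbf{Necessary and Sufficient Conditions for Adaptive Safety\\ with Linear High Order Tuners}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High order tuners low-pass filter the parameter estimate used by an adaptive control barrier function (CBF). Their existing safety guarantee is only sufficient. It requires a minimum filter bandwidth, a bound on the estimation error at all times, and an initial state well inside the safe set. This paper gives an exact test instead. We consider any linear time-invariant tuner driven by the usual barrier regressor, paired with a CBF constraint having a constant tightening and a quadratic damping term. Such a design is safe for all control affine systems with matched parameters in a known compact set if and only if a shifted transfer matrix is positive real and the tightening is at least an explicit constant. Whenever the test holds, one exponentially decaying term, which does not affect feasibility, extends the guarantee to every initial state in the safe set. In particular, a leaky tuner with $k$ filter stages is safe for every adaptation gain and every filter gain $\beta$ with damping coefficient $k/\beta$. No smaller coefficient serves all adaptation gains, and for $k=1$ it is half the known one. For strictly safe initial states, logarithmic variants need no parameter bound, both for control affine systems and for fully actuated robots. Throughout, inputs are unconstrained and the barrier constraint is assumed feasible.
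\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) \cite{Ames} turn a safety requirement into an inequality on the control input. That inequality is computed from a model, so an error in the model's parameters can invalidate it.

Adaptive CBFs \cite{Taylor} address this by updating a parameter estimate along a regressor built from the barrier. Robust adaptive CBFs (RaCBFs) \cite{Lopez} let the barrier decrease, in exchange for tightening the safe set. In both, the initial value of the barrier must exceed a quantity inversely proportional to the adaptation gain. Other designs change the signal that drives the estimate. Kamaldar \cite{Kamaldar} uses a logarithmic barrier in a first order update law with a known parameter bound. Prediction or tracking errors can be used to shrink the safety buffer over time, with \cite{Gutierrez} or without \cite{Fisher} persistent excitation. For manipulators with known inertia, \cite{Lu} bounds the safety violation in terms of the estimation error.

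High order tuners \cite{Morse,Gaudio} pass a gradient estimate through a low-pass filter. Mirtaba and Cohen \cite{MC}, in the work closest to ours, brought them into adaptive safety. They compensate for the lag of the filter with a damping term in the RaCBF constraint, prove safety under three side conditions, and extend the construction to robots. Their analysis leaves open which conditions are needed, how much damping and tightening are required, and whether another filter would do better. To our knowledge, no converse result is available.

In this paper we answer these questions for all linear time-invariant tuners. We show that safety over all plants is equivalent to a lower bound on one quadratic functional, and we compute its infimum. The tools are classical. Positive real adaptation laws go back to hyperstability theory \cite{Landau}, and leakage to \cite{Ioannou}. Exponentially weighted quadratic constraints were combined with CBFs in \cite{Seiler}. The extremal problem that arises is a half-plane form of Szeg\H{o}'s \cite{Szego}. The tightening we obtain is the least possible in this class of designs, but it does not vanish with time. We claim no improvement on \cite{Gutierrez,Fisher} in that respect.

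We make three contributions. \textbf{1)} We give a necessary and sufficient safety condition for linear tuners of any order, including the exact tightening, and show that the initial state need only lie in the safe set (Theorem~\ref{thm:main}). \textbf{2)} Given a compact set containing the parameters, we remove all three side conditions of \cite[Thm.~4]{MC} using leakage and a decaying term, and find the least damping that serves all adaptation gains (Theorem~\ref{thm:leaky}). \textbf{3)} For fully actuated robots starting at a strictly safe configuration, we remove the gain conditions and the parameter and inertia bounds of \cite[Thm.~5]{MC} (Theorem~\ref{thm:robot}).

\section{Preliminaries and Problem Formulation}

\noindent\textbf{Adaptive Safety.}
We study systems with matched parametric uncertainty:
\begin{equation}\label{eq:plant}
\dot\bx=\mb f(\bx)+\mb G(\bx)[\bu+\bm\Phi(\bx)\btheta],
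\end{equation}
where $\bx\in\R^n$, $\bu\in\R^m$, and $\btheta\in\R^p$ is unknown. The safe set is $\cC=\{\bx\mid h(\bx)\ge0\}$, with $h$ continuously differentiable. Define:
\[
\bpsi(\bx)\coloneqq\big(\tfrac{\partial h}{\partial\bx}\mb G\bm\Phi\big)\T,\qquad
\dot h(\bx,\htheta,\bu)\coloneqq\tfrac{\partial h}{\partial\bx}\big(\mb f+\mb G[\bu+\bm\Phi\htheta]\big).
\]
The maps $\mb f,\mb G,\bm\Phi,\bpsi$ are locally Lipschitz. Controllers are locally Lipschitz in the state and estimate, and continuous in time. Along solutions,
\begin{equation}\label{eq:hdot}
\tfrac{d}{dt}h(\bx)=\dot h(\bx,\htheta,\bu)+\bpsi\T(\btheta-\htheta).
\end{equation}
Statements about a solution refer to its maximal interval of existence. We write $\htheta_0$ for the initial estimate, $\bw\coloneqq\btheta-\htheta_0$, and $\gn{\bw}\coloneqq\bw\T\bGamma^{-1}\bw$. We fix a rate $\alpha>0$ and put $a\coloneqq\alpha/2$.

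\smallskip
\noindent\textbf{High Order Tuners.}
For $\bGamma\succ0$, $\beta>0$, a leakage $\ell\ge0$, and $k\ge0$ filter stages, consider:
\begin{equation}\label{eq:hot}
\begin{aligned}
\dot\bnu_1&=-\bGamma\bpsi-\ell(\bnu_1-\htheta_0),\\
\dot\bnu_{i+1}&=\beta\bGamma(\bnu_i-\bnu_{i+1})-\ell(\bnu_{i+1}-\htheta_0),\qquad i=1,\dots,k,
\end{aligned}
\end{equation}
with every $\bnu_i(0)=\htheta_0$. The intermediate estimate is $\bnu\coloneqq\bnu_1$, and the controller uses $\htheta\coloneqq\bnu_{k+1}$. The following is the safety guarantee we improve. We state it for a constant error bound, in the weighted form used in its proof.

\begin{theorem}[{\cite[Thm.~4]{MC}}]\label{thm:MC}
Use \eqref{eq:hot} with $k=1$ and $\ell=0$, and a controller satisfying $\dot h(\bx,\htheta,\bu)\ge-\alpha[h(\bx)-\sigma]+\frac2\beta\|\bpsi\|^2$. Then $\bx(t)\in\cC$ for all $t$, provided that:
\[
\text{\rm(A)}\ \ \tfrac12\gn{\btheta-\bnu(t)}\le\sigma\ \text{ for all }t,\qquad
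\text{\rm(B)}\ \ \beta\ge\frac{\alpha}{\lambda_{\min}(\bGamma)},\qquad
\text{\rm(C)}\ \ h(\bx_0)\ge\tfrac12\gn{\bw}.
\]
\end{theorem}

\noindent\textbf{Positive Real Matrices.}
We write $\check\bv(z)$ for the Laplace transform of $\bv$. For a proper transfer matrix $\bH$, the signal $\bH\bv$ is its causal response to $\bv$ from rest. A square real rational $\bH$ is \emph{positive real} if, in $\operatorname{Re}z>0$, it has no poles and satisfies $\bH(z)+\bH(z)^*\succeq0$. We use two standard facts.

\begin{lemma}[\cite{Anderson,Youla}]\label{lem:PR}
Let $\bH$ be a proper real rational $p\times p$ matrix.
\begin{enumerate}
\item[(a)] $\bH$ is positive real if and only if $\int_0^T\bv\T(\bH\bv)\,d\tau\ge0$ for all $T>0$ and $\bv\in\mathcal L_2(0,T)$.
\item[(b)] If $\bH$ is positive real, then $\frac12[\bH(z)+\bH(-z)\T]=\bS(-z)\T\bS(z)$ for a proper real rational $r\times p$ matrix $\bS$, where $r$ is the normal rank of the left side. The poles of $\bS$ lie in $\operatorname{Re}z<0$, and $\bS$ has a real rational right inverse $\bS^\dagger$ with no poles in $\operatorname{Re}z>0$.
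\end{enumerate}
\end{lemma}

\noindent\textbf{Problem Formulation.}
Let $\Theta\subset\R^p$ be a known compact set containing $\btheta$. A \emph{linear tuner} is any finite-dimensional system:
\begin{equation}\label{eq:linear}
\dot{\bm\xi}=\mb A\bm\xi+\mb B\bpsi(\bx),\qquad\bm\xi(0)=\mb0,\qquad\htheta=\htheta_0-\mb L\bm\xi.
\end{equation}
Its transfer matrix is $\bF(z)\coloneqq\mb L(z\bI-\mb A)^{-1}\mb B$. For \eqref{eq:hot},
\begin{equation}\label{eq:F}
\bF(z)=\tfrac{1}{z+\ell}\,\bGamma(\beta\bGamma)^k\big((z+\ell)\bI+\beta\bGamma\big)^{-k}.
\end{equation}
We pair the tuner with the constraint:
\begin{equation}\label{eq:constraint}
\dot h(\bx,\htheta,\bu)\ge-\alpha[h(\bx)-\sigma]+\bpsi\T\bD\bpsi+\rho(t)\|\bpsi\|.
\end{equation}
Here $\sigma\ge0$ is the \emph{tightening} and $\bD=\bD\T\succeq0$ is the \emph{damping}. The \emph{transient term} $\rho$ is continuous, nonnegative, and tends to zero. The constraint of Theorem~\ref{thm:MC} has $\bD=\frac2\beta\bI$ and $\rho=0$.

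Since $\bpsi$ vanishes wherever $\frac{\partial h}{\partial\bx}\mb G$ does, feasibility of \eqref{eq:constraint} depends on $\sigma$ but not on $\bD$ or $\rho$. In particular, \eqref{eq:constraint} is strictly feasible whenever $h$ is a tunable RaCBF in the sense of \cite{MC} with tightening at least $\sigma$. It can then be enforced by the usual quadratic program.

\begin{definition}\label{def:safe}
The design \eqref{eq:linear}, \eqref{eq:constraint} is \emph{safe from level} $h_0\ge0$ if $h(\bx_0)\ge h_0$ implies $\bx(t)\in\cC$ for all $t$, for every system \eqref{eq:plant} with $p$ parameters, every $h$, every $\btheta\in\Theta$, and every controller satisfying \eqref{eq:constraint}.
\end{definition}

As in Theorem~\ref{thm:MC}, the guarantee must not depend on the plant. Safety from level $0$ covers all of $\cC$, including its boundary. Our goal is to decide which designs are safe, and from which level.

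\section{Safe Linear Tuners}

We first reduce safety to a statement about signals. Define:
\begin{equation}\label{eq:H}
\bH(z)\coloneqq\bD+\bF(z-a)\T,\qquad\cQ(\bv)\coloneqq\int_0^\infty\bv\T(\bH\bv)\,d\tau,
\end{equation}
where $\bv$ ranges over the set $\mathcal V$ of signals in $\mathcal L_2(0,\infty)$ with bounded support.

\begin{lemma}\label{lem:reduction}
(a) Consider a closed-loop solution on $[0,T]$, for any $\btheta\in\R^p$. Put $\bv(\tau)=e^{-a\tau}\bpsi(\bx(T-\tau))$ on $[0,T]$ and $\bv=\mb0$ afterwards. Then:
\begin{equation}\label{eq:estimate}
h(\bx(T))\ge e^{-\alpha T}h(\bx_0)+(1-e^{-\alpha T})\sigma+\cQ(\bv)+\bw\T\check\bv(a)+\int_0^Te^{-\alpha(T-t)}\rho\|\bpsi\|\,dt.
\end{equation}
Equality holds if it holds in \eqref{eq:constraint}.

(b) If the design is safe from some level, then:
\begin{equation}\label{eq:necessary}
\cQ(\bv)+\bw\T\check\bv(a)\ge-\sigma\qquad\text{for all }\bv\in\mathcal V,\ \btheta\in\Theta.
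\end{equation}
\end{lemma}

\begin{proof}
(a) We have $\btheta-\htheta=\bw+\bF\bpsi$, so \eqref{eq:hdot} and \eqref{eq:constraint} give:
\[
\tfrac{d}{dt}h+\alpha h\ge\alpha\sigma+\bpsi\T\bD\bpsi+\bpsi\T(\bF\bpsi)+\bw\T\bpsi+\rho\|\bpsi\|.
\]
Multiply by $e^{-\alpha(T-t)}$, integrate over $[0,T]$, and substitute $\tau=T-t$. The damping term becomes $\int\bv\T\bD\bv$, and the term in $\bw$ becomes $\bw\T\check\bv(a)$. The tuner term becomes:
\[
\iint_{0<\tau<\tau'<T}\bv(\tau)\T\,e^{a(\tau'-\tau)}\mb Le^{\mb A(\tau'-\tau)}\mb B\,\bv(\tau')\,d\tau\,d\tau'.
\]
Transposing the integrand shows that this equals $\cQ(\bv)-\int\bv\T\bD\bv$, which proves \eqref{eq:estimate}.

(b) Suppose \eqref{eq:necessary} fails for some $\btheta\in\Theta$ and some $\bv$ supported in $[0,T_0]$. Its left side is continuous on $\mathcal L_2(0,T_0)$, so we may take $\bv$ smooth with compact support in $(0,T_0)$. For $T>T_0$, put $\bphi(t)=e^{a(T-t)}\bv(T-t)$ and consider:
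\begin{equation}\label{eq:worst}
\dot x_1=u+\bphi(x_2)\T\btheta,\qquad\dot x_2=1,\qquad h(\bx)=x_1,\qquad\bx_0=(h_0,0).
\end{equation}
This system has the form \eqref{eq:plant}, with $\bpsi(\bx(t))=\bphi(t)$. Choose $u$ to give equality in \eqref{eq:constraint}. The solution is global, and \eqref{eq:estimate} is an equality with the given $\bv$. The function $\bphi$ is supported in $[T-T_0,T]$ and is bounded independently of $T$. Since $\rho\to0$, letting $T\to\infty$ gives:
\[
h(\bx(T))\to\sigma+\cQ(\bv)+\bw\T\check\bv(a)<0.
\]
Hence the design is not safe from any level $h_0$.
\end{proof}

When $\bH$ is positive real, let $\bS$ be its factor from Lemma~\ref{lem:PR} and define:
\begin{equation}\label{eq:sigmastar}
\sigma_{\btheta}\coloneqq\sup_{\bc\in\R^p}\big\{\bw\T\bc-\alpha\|\bS(a)\bc\|^2\big\},\qquad
\sigma^\star\coloneqq\sup_{\btheta\in\Theta}\sigma_{\btheta}\in[0,\infty].
\end{equation}
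The value $\sigma_{\btheta}$ is finite exactly when $\bw=\bS(a)\T\bbeta$ for some $\bbeta$. Since $\bS(a)$ has full row rank, it then equals $\|\bbeta\|^2/(4\alpha)$. If $\bD\succ0$, then $r=p$, so $\bS(a)$ is invertible and $\sigma_{\btheta}=\|\bS(a)^{-\top}\bw\|^2/(4\alpha)$.

Let $\mb N(t)$ be the impulse response of the strictly proper part of $\bS$. For $\sigma^\star<\infty$, define:
\begin{equation}\label{eq:rhostar}
\mb R(t)\coloneqq\int_t^\infty e^{-a\tau}\mb N(\tau)\,d\tau,\qquad\rho^\star(t)\coloneqq2\sqrt{\alpha\sigma^\star}\,\|\mb R(t)\|=O(e^{-at}).
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
For any linear tuner, any $\bD\succeq0$, and any $\sigma\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some transient term $\rho$, the design is safe from some level $h_0$.
\item[(ii)] $\bH$ is positive real and $\sigma\ge\sigma^\star$.
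\item[(iii)] For some exponentially decaying $\rho$, the design is safe from level $0$.
\end{enumerate}
When these hold, one may take $\rho=\rho^\star$ in (iii), and the design with $\rho=0$ is safe from level $\sigma^\star$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\smallskip
\emph{(ii) implies (iii) and the last claim.} Let $\bv\in\mathcal V$ and $\by=\bS\bv\in\mathcal L_2(0,\infty)$. For $\varepsilon>0$, Parseval's identity gives:
\[
\int_0^\infty e^{-2\varepsilon\tau}\bv\T(\bH\bv)\,d\tau=\frac1{4\pi}\int_\R\big[\check\bv^*(\bH+\bH^*)\check\bv\big](\varepsilon+j\omega)\,d\omega.
\]
The integrand on the right is nonnegative. As $\varepsilon\to0$, it converges almost everywhere to $2\|\bS(j\omega)\check\bv(j\omega)\|^2$. Fatou's lemma therefore yields $\cQ(\bv)\ge\int_0^\infty\|\by\|^2d\tau$.

For $\btheta$ with $\sigma_{\btheta}<\infty$, write $\bw=\bS(a)\T\bbeta$. Then $\bw\T\check\bv(a)=\bbeta\T\check\by(a)$, so:
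\begin{equation}\label{eq:square}
\cQ(\bv)+\bw\T\check\bv(a)\ge\int_0^\infty\big(\|\by\|^2+e^{-a\tau}\bbeta\T\by\big)\,d\tau.
\end{equation}
The integrand is at least $-\frac14e^{-\alpha\tau}\|\bbeta\|^2=-\alpha e^{-\alpha\tau}\sigma_{\btheta}$. Substituting into \eqref{eq:estimate} gives:
\begin{equation}\label{eq:lower}
h(\bx(T))\ge e^{-\alpha T}h(\bx_0)+(1-e^{-\alpha T})\sigma-\sigma_{\btheta}.
\end{equation}
This proves safety from level $\sigma^\star$ with $\rho=0$.

For (iii), let $\btheta\in\Theta$ and take $\bv$ from Lemma~\ref{lem:reduction}(a). Use the pointwise bound on the integrand of \eqref{eq:square} only on $[0,T]$. On $(T,\infty)$, discard $\|\by\|^2$. There $\by(\tau)=\int_0^T\mb N(\tau-\tau')\bv(\tau')\,d\tau'$, so Fubini's theorem gives:
\[
\int_T^\infty e^{-a\tau}\bbeta\T\by\,d\tau
=\int_0^Te^{-a\tau'}\bbeta\T\mb R(T-\tau')\bv(\tau')\,d\tau'
=\int_0^Te^{-\alpha(T-t)}\bbeta\T\mb R(t)\bpsi(\bx(t))\,dt.
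\]
Since $\|\bbeta\|\le2\sqrt{\alpha\sigma^\star}$, the last integral in \eqref{eq:estimate} with $\rho=\rho^\star$ dominates the absolute value of this term. Hence:
\[
h(\bx(T))\ge e^{-\alpha T}h(\bx_0)+(1-e^{-\alpha T})(\sigma-\sigma^\star),
\]
which is nonnegative whenever $h(\bx_0)\ge0$.

\smallskip
\emph{(i) implies (ii).} By Lemma~\ref{lem:reduction}(b), \eqref{eq:necessary} holds. Applying it to large multiples of $\bv$ shows that $\cQ\ge0$ on $\mathcal V$. Thus $\bH$ is positive real by Lemma~\ref{lem:PR}(a).

It remains to show that $\sigma\ge\sigma^\star$. Fix $\bc\in\R^p$ and put:
\[
\mb V(z)\coloneqq\frac{\alpha}{z+a}\Big[\bc+\bS^\dagger(z)\big(\bS(a)-\bS(z)\big)\bc\Big].
\]
This real rational vector has no poles in $\operatorname{Re}z>0$, and it satisfies:
\begin{equation}\label{eq:V}
\mb V(a)=\bc,\qquad\bS\mb V=\frac{\alpha}{z+a}\bS(a)\bc,\qquad\frac1{2\pi}\int_\R\|\bS\mb V(j\omega)\|^2d\omega=\alpha\|\bS(a)\bc\|^2.
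\end{equation}
It may be improper or have imaginary poles, so we approximate it by transforms of signals in $\mathcal V$.

Let $P_1$ be the least common denominator of the entries of $\bH$. It has no zeros in $\operatorname{Re}z>0$. Let $P_2$ be a real polynomial, with all its zeros on the imaginary axis, such that $P_2\mb V/P_1$ has no poles on that axis. For $\varepsilon>0$, put:
\[
\chi_\varepsilon(z)\coloneqq\frac{P_2(z)}{P_2(z+\varepsilon)(1+\varepsilon z)^J}.
\]
Then $|\chi_\varepsilon|\le1$ on the imaginary axis, and $\chi_\varepsilon(a)\to1$ as $\varepsilon\to0$. All poles of $\chi_\varepsilon\mb V/P_1$ lie in $\operatorname{Re}z<0$. Fix the integer $J$ so that its relative degree is at least $\deg P_1+2$. Its inverse transform $\bphi$ then decays exponentially with all its derivatives, and those of order at most $\deg P_1$ vanish at $0$.

Let $\varsigma$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define:
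\[
\bv_T\coloneqq P_1(\tfrac{d}{d\tau})\big[\varsigma(\tau/T)\bphi(\tau)\big]\in\mathcal V.
\]
The matrix $P_1\bH$ is polynomial of degree at most $\deg P_1$, so $\bH\bv_T\in\mathcal V$ as well. Parseval's identity therefore applies on the imaginary axis and gives $\cQ(\bv_T)=\frac1{2\pi}\int\|\bS\check\bv_T\|^2d\omega$.

As $T\to\infty$, $\bv_T$ converges in $\mathcal L_2$ to the inverse transform of $\chi_\varepsilon\mb V$. Since $\bS$ is bounded on the axis, \eqref{eq:V} gives:
\[
\lim_{T\to\infty}\cQ(\bv_T)\le\alpha\|\bS(a)\bc\|^2,\qquad\lim_{T\to\infty}\check\bv_T(a)=\chi_\varepsilon(a)\bc.
\]
Apply \eqref{eq:necessary} to $-\bv_T$, let $T\to\infty$, and then let $\varepsilon\to0$. This yields $\sigma\ge\bw\T\bc-\alpha\|\bS(a)\bc\|^2$. As $\bc$ and $\btheta\in\Theta$ were arbitrary, $\sigma\ge\sigma^\star$.
\end{proof}

Theorem~\ref{thm:main} separates the initial state from the gains. If (ii) fails, no initial margin restores safety. If (ii) holds, no initial margin is needed. For sufficiency, it is enough that \eqref{eq:constraint} hold on a neighborhood of $\cC$, since the estimates apply up to the first exit from that neighborhood.

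The tightening has a closed form for scalar gains. Suppose $\bH=H\bI$ and $\Theta$ is the ball of radius $\vartheta>0$ about $\htheta_0$. Unless it vanishes identically, the scalar factor $S$ has no zeros or poles in $\operatorname{Re}z>0$, and $|S|^2=\operatorname{Re}H$ on the axis. Poisson's formula for $\log|S|$ then gives:
\begin{equation}\label{eq:szego}
\sigma^\star=\frac{\vartheta^2}{4\alpha}\exp\Big(-\frac1\pi\int_\R\frac{a\,\log\operatorname{Re}H(j\omega)}{a^2+\omega^2}\,d\omega\Big).
\end{equation}

The theorem also explains condition (A). With $\ell=0$, the matrix \eqref{eq:F} has a pole at $0$, so $\bH$ has a pole at $a>0$. Without (A), the tuner of Theorem~\ref{thm:MC} is therefore unsafe for every choice of gains, damping, constant tightening, and initial level. A related example for the unfiltered law appears in \cite{Taylor}. We now show that leakage removes the need for (A), starting with a storage function for the filter stages.

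\begin{lemma}\label{lem:storage}
For \eqref{eq:hot}, put $\tnu_i\coloneqq\bnu_i-\bnu_{i+1}$ and $U\coloneqq\frac12\sum_{i=1}^k(k+1-i)\gn{\tnu_i}$. Then $U(0)=0$ and, for any continuous signal $\bpsi$:
\[
\dot U+2\ell U\le\tfrac k\beta\|\bpsi\|^2+\bpsi\T(\bnu-\htheta).
\]
\end{lemma}

\begin{proof}
Put $\tnu_0\coloneqq-\bpsi/\beta$. Then $\frac{d}{dt}\tnu_i=\beta\bGamma(\tnu_{i-1}-\tnu_i)-\ell\tnu_i$ for $1\le i\le k$. By Young's inequality:
\[
\tfrac{d}{dt}\tfrac12\gn{\tnu_i}+\ell\gn{\tnu_i}\le\tfrac\beta2\big(\|\tnu_{i-1}\|^2-\|\tnu_i\|^2\big).
\]
Summing with the weights $k+1-i$ and using Young's inequality again gives:
\[
\dot U+2\ell U\le\frac\beta2\sum_{i=1}^k\big(\|\tnu_0\|^2-\|\tnu_i\|^2\big)\le\beta\sum_{i=1}^k\tnu_0\T(\tnu_0-\tnu_i).
\]
Since $\sum_{i=1}^k\tnu_i=\bnu-\htheta$, the right side is the claimed bound.
\end{proof}

\begin{theorem}\label{thm:leaky}
Use \eqref{eq:hot} with $\ell=\alpha$ and any $k\ge0$, $\bGamma\succ0$, $\beta>0$. The design with:
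\begin{equation}\label{eq:design}
\bD=\tfrac k\beta\bI,\qquad\sigma=\max_{\btheta\in\Theta}\tfrac12\gn{\btheta-\htheta_0},\qquad\rho(t)=e^{-\alpha t}\max_{\btheta\in\Theta}\|\btheta-\htheta_0\|
\end{equation}
is safe from level $0$. This remains true for continuously differentiable parameters $\btheta(t)$ such that $\btheta(0)\in\Theta$ and $\btheta(t)+\dot\btheta(t)/\alpha\in\Theta$ for all $t$.

Conversely, let $\bD=d\bI$ with $0\le d<k/\beta$, and let $\bGamma=\gamma\bI$. For all sufficiently large $\gamma$, no choice of $\sigma$ and $\rho$ makes the design safe from any level.
\end{theorem}

\begin{proof}
Put $\bw_0\coloneqq\btheta(0)-\htheta_0$ and $\bar\bw\coloneqq\btheta+\dot\btheta/\alpha-\htheta_0$. Define:
\[
\bzeta\coloneqq\btheta-\bnu-e^{-\alpha t}\bw_0,\qquad h_{\rm a}\coloneqq h(\bx)-\tfrac12\gn{\bzeta}-U.
\]
Then $h_{\rm a}(0)=h(\bx_0)$ and $\dot\bzeta=\bGamma\bpsi+\alpha(\bar\bw-\bzeta)$. Young's inequality and $\frac12\gn{\bar\bw}\le\sigma$ give:
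\[
\tfrac{d}{dt}\tfrac12\gn{\bzeta}\le\bpsi\T\bzeta+\alpha\sigma-\tfrac\alpha2\gn{\bzeta}.
\]
Next, $\btheta-\htheta=\bzeta+e^{-\alpha t}\bw_0+(\bnu-\htheta)$ and $\rho\ge e^{-\alpha t}\|\bw_0\|$. Hence \eqref{eq:hdot} and \eqref{eq:constraint} give:
\[
\tfrac{d}{dt}h\ge-\alpha h+\alpha\sigma+\bpsi\T\bzeta+\tfrac k\beta\|\bpsi\|^2+\bpsi\T(\bnu-\htheta).
\]
Subtracting and applying Lemma~\ref{lem:storage} yields $\dot h_{\rm a}\ge-\alpha h_{\rm a}+\alpha U\ge-\alpha h_{\rm a}$. Thus $h(\bx(t))\ge h_{\rm a}(t)\ge e^{-\alpha t}h(\bx_0)\ge0$.

For the converse, $\bH=H\bI$ is scalar. For fixed $\omega\ne0$, \eqref{eq:F} gives:
\[
\lim_{\gamma\to\infty}H(j\beta\gamma\omega)=d+\frac{(1+j\omega)^{-k}}{j\omega\beta}.
\]
The real part of the right side tends to $d-k/\beta<0$ as $\omega\to0$. So $\bH$ is not positive real for large $\gamma$, and Theorem~\ref{thm:main} applies.
\end{proof}

Theorem~\ref{thm:leaky} needs none of (A), (B), (C). Its tightening is no larger than that of Theorem~\ref{thm:MC}, because (A) must hold at $t=0$ for every $\btheta\in\Theta$. For $k=1$, it uses half the damping. Theorem~\ref{thm:main} allows the tightening to be lowered further, to $\sigma^\star$.

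\begin{remark}
If (A) is available, the tuner of Theorem~\ref{thm:MC} can be kept and (C) can still be dropped. Use \eqref{eq:constraint} with $\bD=d\bI$ and $\rho\ge e^{-\alpha t}\|\bw\|$. For $k=1$, $\ell=0$, and constant $\btheta$, we have $\dot\bzeta=\bGamma\bpsi+\alpha e^{-\alpha t}\bw$ and $\dot U=-\bpsi\T\tnu_1-\beta\|\tnu_1\|^2$. The same $h_{\rm a}$ then satisfies:
\[
\dot h_{\rm a}+\alpha h_{\rm a}\ge\alpha\big(\sigma-\tfrac12\gn{\btheta-\bnu}\big)+d\|\bpsi\|^2+2\bpsi\T\tnu_1+\Big(\beta-\frac{\alpha}{2\lambda_{\min}(\bGamma)}\Big)\|\tnu_1\|^2.
\]
Hence every $\bx_0\in\cC$ is safe when $d\,[\beta-\alpha/(2\lambda_{\min}(\bGamma))]\ge1$. Under (B), this holds for $d=2/\beta$.
\end{remark}

Unlike the initial state, the tightening cannot be decoupled from the gains. The constraint \eqref{eq:constraint} acts on the plant through $\htheta-\bD\bpsi=\htheta_0-(\bD+\bF)\bpsi$, so the total gain is $\bD+\bF$. It obeys the following sharp tradeoff.

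\begin{corollary}\label{cor:tradeoff}
Let $\Theta$ be the ball of radius $\vartheta>0$ about $\htheta_0$. If a design is safe from some level, then for every unit vector $\bc$ and every $\lambda>0$:
\begin{equation}\label{eq:tradeoff}
\sigma\,\bc\T[\bD+\bF(\lambda)]\bc\ge\frac{\vartheta^2(\alpha+2\lambda)}{4(\alpha+\lambda)^2}.
\end{equation}
For each $\lambda>0$ and $\sigma>0$, equality is attained by a safe design that uses \eqref{eq:hot} with $k=0$.
\end{corollary}

\begin{proof}
In \eqref{eq:necessary}, take $\bw=-\vartheta\bc$ and $\bv=\mu e^{-(a+\lambda)\tau}\bc$ on $[0,T]$, with $\mu>0$. By Theorem~\ref{thm:main}, the impulse response of $\bF$ decays exponentially. Letting $T\to\infty$ gives:
\[
\mu^2\,\frac{\bc\T[\bD+\bF(\lambda)]\bc}{\alpha+2\lambda}-\frac{\mu\vartheta}{\alpha+\lambda}+\sigma\ge0\qquad\text{for all }\mu>0,
\]
which implies \eqref{eq:tradeoff}.

For equality, take $\ell=\alpha$, $\bD=d\bI$, and $\bGamma=\frac{d\lambda(\alpha+\lambda)}{a}\bI$, with $d>0$. Then $\bS=\sqrt d\,\frac{z+a+\lambda}{z+a}\bI$, so:
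\[
\sigma^\star=\frac{\alpha\vartheta^2}{4d(\alpha+\lambda)^2},\qquad\bD+\bF(\lambda)=\frac{d(\alpha+2\lambda)}{\alpha}\bI.
\]
Choose $d$ so that $\sigma^\star=\sigma$.
\end{proof}

Filtering can thus move gain from the estimate into the damping term, but it cannot bring the total at any $\lambda>0$ below that of the best first order design. A high order tuner has $\bF(\lambda)=O(\lambda^{-2})$, so letting $\lambda\to\infty$ shows that it is never safe with $\bD=\mb0$. The damping term introduced in \cite{MC} therefore cannot be omitted from \eqref{eq:constraint}.

Finally, \eqref{eq:lower} does not require $\btheta\in\Theta$. Applying it to a logarithmic barrier, in the spirit of \cite{Tee,Kamaldar}, removes the need for $\Theta$. The price is a gain that grows near the boundary.

\begin{corollary}\label{cor:log}
Let $\bD\succ0$, let $\bH$ be positive real, and let $\epsilon>0$. Drive \eqref{eq:linear} by $\bpsi/h$ instead of $\bpsi$, and let a time-invariant controller satisfy, on $\{h>0\}$:
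\begin{equation}\label{eq:log}
\dot h(\bx,\htheta,\bu)\ge-\alpha h\log(h/\epsilon)+\bpsi\T\bD\bpsi/h.
\end{equation}
Then, for every $\btheta\in\R^p$ and every $\bx_0$ with $h(\bx_0)>0$:
\[
h(\bx(t))\ge\min\{h(\bx_0),\epsilon\}\,e^{-\sigma_{\btheta}}>0.
\]
If $\cC$ is compact and $\mb A$ is Hurwitz, then the solution is global, and $\htheta$ and $\bu$ are bounded.
\end{corollary}

\begin{proof}
The barrier $\log(h/\epsilon)$ has regressor $\bpsi/h$. Dividing \eqref{eq:log} by $h$ gives \eqref{eq:constraint} for this barrier, with $\sigma=0$ and $\rho=0$. The derivation of \eqref{eq:lower} used only positive realness and $\sigma_{\btheta}<\infty$, so it gives the stated bound. If $\cC$ is compact, then $\bx$ stays in a compact subset of $\{h>0\}$. Hence $\bpsi/h$ is bounded, and so are $\bm\xi$ and $\bu$.
\end{proof}

Since $h\log(h/\epsilon)\ge h-\epsilon$, the constraint \eqref{eq:log} is feasible wherever \eqref{eq:constraint} is feasible with $\sigma=\epsilon$. By Theorems~\ref{thm:main} and~\ref{thm:leaky}, the corollary covers \eqref{eq:hot} with $\ell=\alpha$, $k\ge1$, and $\bD=\frac k\beta\bI$, for all $\bGamma$ and $\beta$.

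\section{Extension to Robotic Systems}

We now turn to a fully actuated robot:
\begin{equation}\label{eq:robot}
\mb M(\bq)\ddot\bq+\mb C(\bq,\dot\bq)\dot\bq+\mb g(\bq)=\bu,
\end{equation}
with safe set $\cC=\{\bq\mid h(\bq)\ge0\}$. We assume the standard structure \cite{Slotine}. The inertia matrix $\mb M$ is positive definite, $\dot{\mb M}-2\mb C$ is skew-symmetric, and:
\[
\mb M(\bq)\dot\br+\mb C(\bq,\dot\bq)\br+\mb g(\bq)=\mb Y(\bq,\dot\bq,\br,\dot\br)\btheta
\]
for a known locally Lipschitz $\mb Y$. No bound on $\btheta$ or $\mb M$ is known.

Following \cite{Molnar,MC}, we track a reference velocity $\br(\bq,t)$, assumed to have locally Lipschitz first derivatives. Put $\bs\coloneqq\dot\bq-\br$ and $\bW\coloneqq\mb Y(\bq,\dot\bq,\br,\dot\br)$. We drive \eqref{eq:hot}, with $\ell=0$, by $\bpsi\coloneqq\bW\T\bs$, and apply:
\begin{equation}\label{eq:SL}
\bu=-\bK\bs+\bW\htheta-d\,\bW\bW\T\bs,\qquad\bK\succ0.
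\end{equation}
This is the Slotine--Li controller with added damping. The version in \cite{MC} has $k=1$ and $d=2/\beta$. Define:
\[
V\coloneqq\tfrac12\bs\T\mb M\bs+\tfrac12\gn{\btheta-\bnu}+U.
\]
The threshold for $d$ is again $k/\beta$. The instability below it is of the kind studied in \cite{Riedle}.

\begin{lemma}\label{lem:robot}
If $d\ge k/\beta$, then $\dot V\le-\bs\T\bK\bs$. If $0\le d<k/\beta$ and $\bGamma=\gamma\bI$, there are a one-link robot, a constant reference velocity, and a gain $\bK$ for which the linearization about perfect tracking has an exponentially growing solution.
\end{lemma}

\begin{proof}
From \eqref{eq:robot}, $\mb M\dot\bs=\bu-\bW\btheta-\mb C\bs$. Skew-symmetry and $\dot\bnu=-\bGamma\bpsi$ give:
\[
\dot V=-\bs\T\bK\bs-d\|\bpsi\|^2-\bpsi\T(\bnu-\htheta)+\dot U.
\]
The first claim follows from Lemma~\ref{lem:storage}.

For the second, consider $\theta_1\ddot q+\theta_2\cos q+\theta_3\sin q=u$ with $\theta_1>0$. Take $r\equiv\omega>0$, $q(0)=0$, and $\htheta_0=\btheta$. Then $\bW=(0,\cos q,\sin q)$, and $s\equiv0$, $q=\omega t$ is a solution. Let $F(z)=\frac\gamma z\big(\frac{\beta\gamma}{z+\beta\gamma}\big)^k$, with impulse response $\varphi$. The derivative $y$ of $s$ with respect to $s(0)$ along this solution satisfies:
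\[
\theta_1\dot y=-(K+d)y-\int_0^t\varphi(t-\tau)\cos(\omega(t-\tau))\,y(\tau)\,d\tau,\qquad y(0)=1.
\]
Thus $\check y=\theta_1/\Delta$, where:
\[
\Delta(z)=\theta_1z+K+d+\tfrac12[F(z+j\omega)+F(z-j\omega)].
\]
As $\omega\to0$, $\operatorname{Re}F(j\omega)\to-k/\beta$. Hence $\Delta(0)<0$ for small $K$ and $\omega$. On $[0,\infty)$, the function $\Delta$ is real, continuous, and tends to $+\infty$. So the rational function $\check y$ has a positive real pole.
\end{proof}

For safety, fix any $\epsilon>0$ and $c>0$, and choose $\br$ on $\{h>0\}$ so that:
\begin{equation}\label{eq:reference}
\tfrac{\partial h}{\partial\bq}\br\ge-\alpha h\log(h/\epsilon)+\frac ch\big\|\tfrac{\partial h}{\partial\bq}\big\|^2.
\end{equation}
This is strictly feasible if $h$ has no critical value in $(0,\epsilon]$. For smooth $h$, a smooth safety filter \cite{Cohen} then produces such an $\br$ from any smooth desired velocity.

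\begin{theorem}\label{thm:robot}
Let $\br$ satisfy \eqref{eq:reference}. Let $k\ge0$, $\bK\succ0$, $\bGamma\succ0$, and $\beta>0$ be arbitrary, and let $d\ge k/\beta$. For every initial estimate, every initial velocity, and every $\bq_0$ with $h(\bq_0)>0$:
\begin{equation}\label{eq:robotbound}
h(\bq(t))\ge\min\{h(\bq_0),\epsilon\}\exp\Big(-\frac{V(0)}{4c\,\lambda_{\min}(\bK)}\Big)>0.
\end{equation}
Suppose also that $\cC$ is compact, and that $\br$ and its first derivatives are bounded, uniformly in $t$, on compact subsets of $\{h>0\}$. Then the solution is global, all signals are bounded, $\bs\to\mb0$, and $\bnu-\htheta\to\mb0$.
\end{theorem}

\begin{proof}
Put $B\coloneqq\log(h/\epsilon)$. Using $\dot\bq=\br+\bs$ and \eqref{eq:reference}, we obtain:
\[
\dot B\ge-\alpha B+\frac{c}{h^2}\big\|\tfrac{\partial h}{\partial\bq}\big\|^2+\frac1h\tfrac{\partial h}{\partial\bq}\bs\ge-\alpha B-\frac{\|\bs\|^2}{4c}.
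\]
Lemma~\ref{lem:robot} gives $\int_0^t\|\bs\|^2d\tau\le V(0)/\lambda_{\min}(\bK)$. Integrating the inequality for $B$ then proves \eqref{eq:robotbound}.

Under the additional hypotheses, $\bq$ stays in a compact subset of $\{h>0\}$. Since $V\le V(0)$, the signals $\bs$ and $\bnu_i$ are bounded. So, in turn, are $\dot\bq$, $\dot\br$, $\bW$, $\bu$, and $\dot\bs$, and the solution is global. As $\bs\in\mathcal L_2$, Barbalat's lemma gives $\bs\to\mb0$, and hence $\bpsi\to\mb0$. The $\tnu_i$ are states of a stable linear system driven by $\bpsi$, so they also tend to zero.
\end{proof}

In comparison, \cite[Thm.~5]{MC} requires (B), a known bound on the estimation error, a lower bound on $\bK$ in terms of the inertia, and an initial margin that covers $V(0)$. Theorem~\ref{thm:robot} needs none of these. In exchange, its reference velocity grows near the boundary, and the bound on the input depends on $V(0)$.

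\section{Examples}

The values below are evaluations of closed-form expressions, not simulations.

\smallskip
\noindent\textbf{One Filter Stage.}
Take \eqref{eq:hot} with $k=1$, $\ell=\alpha$, and $\bGamma=\gamma\bI$. Let $\bD=d\bI$ with $d>0$, and let $\Theta$ be the ball of radius $\vartheta$ about $\htheta_0$. Define:
\[
b=a+\beta\gamma,\qquad\kappa=\beta\gamma^2/d,\qquad n_0=\sqrt{ab(ab+\kappa)},\qquad n_1=a^2+b^2-\kappa+2n_0.
\]
Then $H(z)=d\big[1+\frac{\kappa}{(z+a)(z+b)}\big]$, and:
\[
\operatorname{Re}H(j\omega)=d\,\frac{(\omega^2-n_0)^2+n_1\omega^2}{(\omega^2+a^2)(\omega^2+b^2)}.
\]
So $H$ is positive real exactly when $n_1\ge0$, and then $S(z)=\sqrt d\,\frac{z^2+\sqrt{n_1}z+n_0}{(z+a)(z+b)}$. Condition (ii) of Theorem~\ref{thm:main} becomes:
\begin{equation}\label{eq:explicit}
d\ge\frac{\beta\gamma^2}{(a+b)(\sqrt a+\sqrt b)^2},\qquad
\sigma\ge\sigma^\star=\frac{\alpha\vartheta^2(a+b)^2}{4d\,(a^2+a\sqrt{n_1}+n_0)^2}.
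\end{equation}

\noindent\textbf{Double Integrator.}
The first example of \cite{MC} uses $\alpha=2.5$, $\gamma=250$, $\beta=0.05$, and $\vartheta^2=200$. With these values, Theorem~\ref{thm:MC} calls for $d=40$, $\sigma=0.4$, and $h(\bx_0)\ge0.4$. For the leaky tuner with the same gains, \eqref{eq:explicit} shows that the least admissible damping is about $8.94$, and gives:
\[
\begin{array}{c|cccc}
d&11&20&40&200\\\hline
\sigma^\star&0.377&0.278&0.199&0.073
\end{array}
\]
Thus the tightening can be halved at the same damping, or the damping cut from $40$ to $11$ at the same tightening.

The barrier in that example is $h=1-x_1^2-\frac1{50}(x_2+0.1x_1)^2$. The input drops out of \eqref{eq:constraint} on the line $x_2=-0.1x_1$, where strict feasibility reads $0.2x_1^2+2.5(1-x_1^2)>2.5\sigma$. This holds throughout $\cC$ exactly when $\sigma<0.08$. The design with $d=200$, $\sigma=\sigma^\star$, and $\rho=\rho^\star$ is therefore feasible on a neighborhood of $\cC$, and safe from every point of $\cC$, with no increase in $\gamma$ or $\beta$.

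\section{Conclusions}

We characterized the linear tuners that guarantee safety for all plants under a constraint with constant tightening and quadratic damping, and computed the least tightening. The characterization removes the initial margin required in \cite{MC}, and leakage removes its bandwidth condition and its all-time error bound. The same damping threshold governs tracking for fully actuated robots. The converse concerns guarantees that hold for all plants, so a particular plant may need less. Exact conditions for nonlinear tuners, including those with projection, and for constrained inputs are not addressed here.

\end{document}
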